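# Density Estimation Trees Are Strongly Consistent for Every Square-Integrable Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ram and Gray stated that their *density estimation trees* (DETs) converge almost surely in $L^2$, assuming that the leaves shrink to points. We prove this assumption: greedily grown leaves shrink for every density in every dimension. Shrinkage alone does not give $L^2$ convergence, so we also determine how many observations a leaf needs. For densities in $L^p$, the estimation error vanishes uniformly over all trees with $o(N)$ leaves of at least $k$ observations exactly when $k>p$. It follows that the greedy DET with at least three observations per leaf, pruned using a validation sample, is strongly consistent for every square-integrable density on $\mathbb R^d$. No smoothness, boundedness, tail or split-gain condition is needed.

**Keywords:** Decision trees, density estimation, universal consistency

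## 1. INTRODUCTION

A DET [1] is a histogram whose cells are the leaves of a decision tree. The tree is grown by greedily reducing an estimate of the integrated squared error, and is then pruned as in CART [2]. *In this paper we show that this construction is consistent for every density for which its loss is finite.*

**Consistency.** Theorem 1 of Ram and Gray asserts that the estimate $\hat f_N$, built from $N$ independent observations with density $f$, satisfies
$$\int(\hat f_N-f)^2\to0\quad\text{almost surely.}\tag{1}$$
Their argument assumes that leaf diameters tend to zero, on the ground that a leaf holds boundedly many observations. This leaves two gaps. A leaf with few observations may be long and thin. Moreover, small diameters do not imply (1), as Example 2 shows.

### 1.1 Results

**Estimation error (Theorem 1).** If $f\in L^p$ and $k>p$, the $L^p$ estimation error tends to zero almost surely, uniformly over all trees with $o(N)$ leaves of at least $k$ observations. The condition $k>p$ is sharp in every dimension.

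**Cell diameters (Theorem 2).** For every density and every fixed leaf size, the greedy rule produces shrinking leaves almost surely.

**Consistency (Theorem 3).** With $k\ge3$ and validated pruning, (1) holds for every density $f\in L^2(\mathbb R^d)$. The same estimate converges in $L^1$, and in each $L^p$ with $p<k$ that contains $f$.

**Table 1: Guarantees for data-driven histograms**

| Source | Partition | Main assumptions |
|---|---|---|
| Lugosi and Nobel [3] | general | shrinking cells, limited complexity |
| Ram and Gray [1] | greedy | shrinking cells |
| Angelim and Leite [5] | greedy | forced exploration splits, or a gain margin |
| Sha, Yu and Fong [6] | greedy | $f$ bounded above and below, gain and signal-decay conditions |
| Theorem 3 | greedy | $f\in L^2$ |

**Motivating example.** Let $f(x)=1+\frac12\prod_{j=1}^3\operatorname{sign}(x_j-\frac12)$ on $[0,1]^3$. Every cut of the cube has zero population gain, and so does every cut of either child. An analysis that relies on the gain of each split cannot start. We show that sampling noise eventually forces cuts in every long direction.

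**Remark.** Theorem 2 covers the growing rule of [1] without a minimum leaf size. Theorem 3 differs from [1] in two respects. It requires three observations per leaf (the mlpack implementation [7] requires five by default). It also selects the pruning parameter on a validation sample instead of by cross-validation.

### 1.2 Overview

Section 2 reviews related work. Section 3 defines the estimator and proves the three theorems. Section 4 gives two counterexamples, and Section 5 lists open questions.

## 2. FURTHER RELATED WORK

Lugosi and Nobel [3] give conditions on a data-dependent partition that imply strong $L^1$ consistency. Zhao, Krishnaiah and Chen [4] study almost sure $L^r$ convergence of data-based histograms. Adaptive rates are known when the partition is optimized globally over dyadic trees [8, 9].

The closest results on greedy density trees use other split criteria. Angelim and Leite [5] obtain $L^1$ consistency either by adding exploration splits or by assuming that greedy splits have enough population gain. Sha, Yu and Fong [6] obtain posterior contraction rates when one split captures a fixed fraction of the signal in each node.

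In regression, CART has been analyzed for additive models [10, 11], under sufficient impurity decrease [12, 13], and with a modified algorithm that avoids zero gains [14]. Noise-driven splits tend to fall near the ends of a cell [2, 15], and controlling them is the main work in Section 3.5.

Three ideas are adapted from elsewhere. Lemma 1 is in the spirit of the van den Berg–Kesten inequality [16]. Lemma 2 uses the median decomposition behind range trees [17]. Lemma 3 is an analog of Kahane's slow points of Brownian motion [18].

## 3. DENSITY ESTIMATION TREE

### 3.1 Continuous Features

Let $X_1,X_2,\dots$ be independent with law $P$ and density $f$ on $\mathbb R^d$. Let $P_N$ be the empirical law of the first $N$. A *box* is a product of intervals of any type. A box $t$ has volume $V_t$ and contains $|t|$ observations. Put
$$\mu=NP,\qquad \Delta(t)=|t|-\mu(t).$$
The *mass* of a family of sets is the $P$-measure of its union. A *cut* divides a box by $x_j\le s$ versus $x_j>s$. A tree is obtained from a bounded root box by finitely many successive cuts, and $\#T$ is its number of leaves.

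DEFINITION 1. *For a tree $T$ whose leaves $t$ have positive volume,*
$$\hat f_T=\sum_t\frac{P_N(t)}{V_t}\mathbb I_t,\qquad f_T=\sum_t\frac{P(t)}{V_t}\mathbb I_t,\qquad R(T)=-\|\hat f_T\|_2^2 .$$

"Eventually" means almost surely for all large $N$. We use such statements for only countably many parameter values, so they hold simultaneously. The letter $C$ denotes constants depending only on $d$, and in Section 3.4 also on $p$ and $k$.

### 3.2 Tree Construction

**Splitting.** Fix integers $k\ge1$ and $N_{\min}\ge2k$. The root is the bounding box of the sample. A cut of a node is *admissible* if it lies midway between two consecutive observations of the node in that coordinate and leaves at least $k$ on each side. If a fraction $u$ of side $j$ of $t$ lies below $s$, put
$$D_t(j,s)=|t\cap\{x_j\le s\}|-u|t|.$$
This cut reduces $R$ by $D_t(j,s)^2/(N^2V_tu(1-u))$. The best admissible cut therefore attains
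$$Z_t=\max_{\text{admissible}}\frac{|D_t(j,s)|}{\sqrt{|t|u(1-u)}}.$$
Every node with $|t|\ge N_{\min}$ is split at its best cut. Ties are broken by coordinate and then by threshold. The resulting tree is $T_{\max}$.

At an internal node, every threshold, admissible or not, satisfies
$$|D_t(j,s)|\le Z_t\sqrt{|t|u}+k,\tag{2}$$
and likewise with $1-u$ in place of $u$. To see this, add the two ends of the side to the admissible thresholds, with $D=0$ there. If $s$ lies between consecutive thresholds $s'$ and $s''$, then $D(s)\le D(s')+k$ and $-D(s)\le(u/u'')(k-D(s''))$.

**Pruning.** For $a\ge0$, let $T^a$ be the smallest pruned subtree of $T_{\max}$ that minimizes $R(T)+(a/N)\#T$. These trees are nested [2], so there are at most $N$ of them.

**Validation.** Let $P'$ be the empirical law of the first $N'$ terms of a second, independent sequence from $P$. Assume $N'\ge c_0N$ for a fixed $c_0>0$. The selected tree $T^*$ minimizes $\|\hat f_T\|_2^2-2\int\hat f_T\,dP'$ among the $T^a$.

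### 3.3 Separable Families of Boxes

We use three published results.

**(F1)** [19] Let $\mathcal Mg(x)$ be the supremum of the averages of $|g|$ over bounded boxes containing $x$. For $q>1$, $\mathcal M$ is bounded on $L^q$. If $g\in L^q$, then for almost every $x$ the averages of $g$ over boxes containing $x$ tend to $g(x)$ as their diameters tend to zero.

**(F2)** [3, Lemma 1] Suppose a class of partitions of $\mathbb R^d$ has at most $m$ cells each and divides any $2N$ points in at most $S$ ways. Then
$$\Pr\Big\{\sup\sum_t|P_N(t)-P(t)|>\varepsilon\Big\}\le4S2^me^{-N\varepsilon^2/32}.$$

For tree partitions, the division is determined by the shape, the cut coordinates and the leaf counts. Hence $S\le m(4d)^m\binom{2N+m}{m}$. Any $n$ disjoint nodes of a tree can be completed to a tree partition with at most $(2d+1)n$ cells. So for each $\varepsilon$ there is $\theta>0$ such that, eventually,
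$$\sum_t|P_N(t)-P(t)|\le\varepsilon\tag{3}$$
for all families of at most $\theta N$ disjoint nodes of any tree.

**(F3)** [20] The empirical distribution function of $n$ independent identically distributed points in $\mathbb R^d$ satisfies $\Pr\{\sqrt n\|F_n-F\|_\infty>y\}\le Ce^{-y^2/C}$.

Conditioning on $|Q|$, we obtain for a Poisson process with mean measure $\mu$, any box $Q$ and $q\ge1$,
$$\mathbb E\sup_{t\subset Q}|\Delta(t)|\le C\sqrt{\mu(Q)},\qquad \mathbb E\sup_{t\subset Q}|\Delta(t)|^q\le C_q(1+\mu(Q))^{q/2}.\tag{4}$$

We also use *$\sigma$-grids*. For $\sigma\le\mu(Q)$, divide $Q$ in each coordinate into at most $2\mu(Q)/\sigma$ slabs of measure at most $\sigma$. There are at most $(2\mu(Q)/\sigma)^{2d}$ boxes with faces on this grid. Every box $t\subset Q$ lies in one of them, $t^+$, with $\mu(t^+\setminus t)\le2d\sigma$.

DEFINITION 2. *A finite family of boxes is separable if it has at most one member, or if some cut divides it into two nonempty separable families without dividing any member.*

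Disjoint nodes of a tree are separable. Separability is preserved by passing to subfamilies or sub-boxes.

In the next lemma, whether a box is *bad* depends only on the box and the points in it. Events asserting the existence of bad boxes are analytic, and we work with completed $\sigma$-fields.

LEMMA 1. *(a) Consider a Poisson process with finite, absolutely continuous mean measure $m$. Suppose that $s\ge1$ and that every box $Q$ contains a bad box with probability at most $c\,m(Q)^s$. Then $Q$ contains $n$ separable bad boxes with probability at most $(z/n)^{sn}$, where $z=e(4dc)^{1/s}m(Q)$.*

*(b) Fix $\lambda,\beta>0$. Suppose that for every $N$ the hypothesis holds with $m=\mu$ and the bound $\beta(\mu(Q)/\lambda)^{2d}$, and that bad boxes have $\mu\le2\lambda$. Then, for the sample of size $N$, eventually every separable family of bad boxes has mass at most $C\beta^{1/(2d)}$.*

PROOF. (a) Put $c_1=c\Gamma(s+1)$ and $c_n=d\sum_{i=1}^{n-1}c_ic_{n-i}$. We show by induction that the probability is at most
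$$\phi_n(Q)=c_nm(Q)^{sn}/\Gamma(sn+1).$$
Fix the coordinate $j$ of the first cut and the number $i$ of boxes below it. Let $U$ be the infimum of those $u$ for which $Q\cap\{x_j\le u\}$ contains $i$ separable bad boxes. Let $Y$ be the fraction of $m(Q)$ lying below $U$. By induction, $\Pr\{Y<y\}\le\phi_i(Q)y^{si}$ for $y<1$.

The other $n-i$ boxes lie in $\{x_j>U\}$. By the strong Markov property in coordinate $j$, this case has probability at most
$$\phi_{n-i}(Q)\,\mathbb E(1-Y)^{s(n-i)}\le\phi_{n-i}(Q)\phi_i(Q)\frac{\Gamma(si+1)\Gamma(s(n-i)+1)}{\Gamma(sn+1)},$$
where we integrated by parts. Summing over $i$ and $j$ completes the induction.

The Catalan recursion gives $c_n\le(4dc_1)^n$. Finally use $\Gamma(s+1)\le s^s$ and $\Gamma(sn+1)\ge(sn/e)^{sn}$.

(b) Take $Q=\mathbb R^d$, so that $z=C\beta^{1/(2d)}N/\lambda$. More than $2z$ separable bad boxes occur with exponentially small probability. Conditioning on exactly $N$ points multiplies this by $O(\sqrt N)$. Apply the Borel–Cantelli lemma. □

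### 3.4 Asymptotic Properties: Estimation Error

In this subsection $1<p<k$ and $f\in L^p$. Fix $1<r<p$ and $1<s<k/p$. Put
$$G=\max\{1,2(\mathcal Mf^r)^{1/r}\},\qquad\Omega_l=\{G\ge2^l\},\qquad q_l=P(\Omega_l).$$
By (F1) and Hölder's inequality, $\int G^{p-1}dP<\infty$. Hence
$$\sum_{l\ge0}2^{l(p-1)}q_l<\infty.\tag{5}$$

A *cluster* is a set of $k$ points, and its volume $V$ is that of its bounding box. Its *level* is the least integer $l\ge0$ such that $f^r$ has average at most $2^{lr}$ on every bounded box containing it. A cluster of level $l$ lies in $\Omega_l$.

LEMMA 2. *Let $m$ be the restriction of $\mu$ to $\Omega_l$, and let $\delta>0$. The clusters in a box $Q$ that have level $l$ and $N2^lV\le\delta$ have $m^{\otimes k}$-measure at most $Cm(Q)^s\delta^{k-s}$.*

PROOF. If $m(Q)\le\delta$, the bound $m(Q)^k$ suffices. Otherwise, in each coordinate separately, bisect $Q$ at $m$-medians for $n=\lceil\log_2(m(Q)/\delta)\rceil$ generations. Clusters contained in one final slab have measure at most $d\,m(Q)\delta^{k-1}$.

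For any other cluster, take in each coordinate the last slab that contains it. Let $Q'$ be the intersection of these slabs. Each point of $Q$ lies in at most $n^d$ such boxes $Q'$. Fix $Q'$ and put the origin at the medians of its $d$ slabs. The origin then lies in the bounding box of the cluster.

Let $x$ be the point of the cluster that maximizes $\prod_j|x_j|$. Let $a_j\ge0$ be the least integers for which the cluster lies in
$$S=\prod_j[-2^{a_j}|x_j|,\,2^{a_j}|x_j|].$$
Then $V_S\le4^d\delta/(N2^l)$, and $f^r$ has average at most $2^{lr}$ on $S$. The other points lie in $E=\{y\in S:\prod|y_j|\le\prod|x_j|\}$.

With $|a|=\sum a_j$ and independent uniform variables $U_j$, Markov's inequality gives
$$V_E/V_S=\Pr\Big\{\prod U_j\le2^{-|a|}\Big\}\le2^{d-|a|/2}.$$
By Hölder's inequality,
$$m(E)\le N2^lV_S(V_E/V_S)^{1-1/r}\le C\delta\,2^{-|a|(1-1/r)/2}.$$
Raise this to the power $k-1$, sum over the feasible $a$, integrate over $x\in Q'$, and sum over $Q'$. The result is at most $Cn^dm(Q)\delta^{k-1}$, and $n^d\le C(m(Q)/\delta)^{s-1}$. □

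THEOREM 1. *Let $1<p<k$ and $f\in L^p$. The following hold almost surely.*

*(a) With the supremum over all separable families of boxes that each hold at least $k$ observations,*
$$\lim_{B\to\infty}\limsup_N\ \sup\sum_tV_t\Big(\frac{P_N(t)}{V_t}\Big)^p\,\mathbb I\Big\{\frac{P_N(t)}{V_t}>B\Big\}=0.$$

*(b) With the supremum over all trees with at most $\theta N$ leaves that each hold at least $k$ observations,*
$$\lim_{\theta\to0}\limsup_N\ \sup\|\hat f_T-f_T\|_p=0.$$

PROOF. (a) Sort the observations of $t$ by their first coordinate and form $\lfloor|t|/k\rfloor$ consecutive clusters, with volumes $V_i$. These use at least half the observations. Their bounding boxes are separable and lie in $t$. For $\Phi(y)=(y-B)_+^p$, Jensen's inequality gives
$$V_t\Phi\Big(\frac{|t|}{2NV_t}\Big)\le\sum_iV_i\Phi\Big(\frac{k}{NV_i}\Big).$$
Also $y^p\mathbb I\{y>4B\}\le4^p\Phi(y/2)$. It therefore suffices to prove $\lim_B\limsup_N\Sigma_N(B)=0$, where
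$$\Sigma_N(B)=\sup\frac1N\sum(NV)^{1-p}\,\mathbb I\{NV<1/B\}$$
and the supremum is over separable families of clusters in the sample. Clusters persist when observations are added, so we may restrict $N$ to powers of two.

For a cluster of level $l$, write $\delta=N2^lV$. Its term is $(2^l/\delta)^{p-1}\mathbb I\{2^l/\delta>B\}$. Fix $i_0\ge0$. The clusters with $\delta>2^{-i_0}$ contribute at most
$$\frac{2^{i_0(p-1)}}N\sum_{n\le N}G(X_n)^{p-1}\,\mathbb I\{G(X_n)>2^{-i_0}B\}.$$
By the strong law, this vanishes as $N\to\infty$ and then $B\to\infty$.

Let $J_{li}$ be the largest number of separable clusters of level $l$ with $\delta\le2^{-i}$. The remaining clusters contribute at most
$$\frac CN\sum_{l\ge0}\sum_{i\ge i_0}2^{(l+i)(p-1)}J_{li}.\tag{6}$$
Put $\kappa=k/s-1$, so that $\kappa>p-1$. Lemmas 1(a) and 2 give
$$\Pr\{J_{li}\ge n\}\le2(z_{li}/n)^{sn},\qquad z_{li}=CNq_l2^{-i\kappa}.$$
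The factor 2 removes the Poisson sample size: $J_{li}$ increases with the sample, and a Poisson variable of mean $N$ is at least $N$ with probability at least $1/2$.

Use $J_{li}\le2z_{li}+(J_{li}-2z_{li})_+$ in (6). By (5), the first part is $O(2^{-i_0(\kappa-p+1)})$ uniformly in $N$. For the second part, the tail bound gives $\mathbb E(J_{li}-2z_{li})_+\le C\min(1,z_{li}^s)$. Summing over $i$, its expectation is at most
$$C\sum_l2^{l(p-1)}q_l\,\psi(Nq_l),\qquad\psi(y)=\min\{y^{s-1},\,y^{(p-1)/\kappa-1}\}.$$
The sum of $\psi(Nq_l)$ over powers of two $N$ is bounded uniformly in $l$. By (5) these expectations are summable, so the second part tends to zero almost surely. Let $i_0\to\infty$.

(b) For $y,y'\ge0$,
$$|y-y'|^p\le B^{p-1}|y-y'|+y^p\mathbb I\{y>B\}+y'^p\mathbb I\{y'>B\}.\tag{7}$$
Integrate with $y=\hat f_T$ and $y'=f_T$. The first term is controlled by (3) and the second by (a). By Jensen's inequality, the third is at most $2^p\int(f-B/2)_+^p$. □

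For $f\in L^2$ and $k\ge3$, part (a) gives an almost surely finite $\mathcal E$ such that eventually
$$\sum_tP_N(t)^2/V_t\le\mathcal E\tag{8}$$
for all separable families with $|t|\ge3$.

### 3.5 Asymptotic Properties: Cell Diameters

Now $f$ is any density and $k\ge1$. We first show that a typical point lies in many large nodes where $Z_t$ is bounded (Lemmas 3–6). At each such node, noise in a long direction has a fixed chance of winning the split (Lemma 7).

Let $\nu$ be the product of $d$ standard Cauchy laws, and put $v=N\nu$. Let $\ell_j(t)$ be the Cauchy measure of side $j$ of $t$. Since $P\ll\nu$, sets of small $\nu$-measure have small mass. In particular, in any disjoint family, the boxes with $\mu/v\notin[1/H,H]$ have uniformly small mass when $H$ is large.

Call $t$ *$\zeta$-flat in direction $j$* if $N\int_t|f-\bar f|\le\zeta$, where $\bar f$ is the average of $f$ over side $j$ with the other coordinates fixed. For sub-boxes of such a $t$ with a given cross-section, $\mu$ is proportional to thickness up to an error $\zeta$.

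There is a function $\omega(\eta)$, tending to zero with $\eta$, such that
$$\text{among disjoint boxes with }\ell_j\le\eta,\text{ at most }N\omega(\eta)/\zeta\text{ are not }\zeta\text{-flat in direction }j.\tag{9}$$
Indeed, for continuous compactly supported $\varphi$, we have $\sum\int_t|f-\bar f|\le2\|f-\varphi\|_1+\sum\int_t|\varphi-\bar\varphi|$. The last sum tends to zero uniformly as $\eta\to0$.

DEFINITION 3. *Fix a direction $j$ and $A\ge1$, and put $\zeta=1/(1000A^2)$. A box with $\mu(t)<10\zeta$ is not blocked. Any other box is divided in direction $j$ into five slabs of equal $\mu$-measure. It is blocked if it has a sub-box with $|\Delta|>A\sqrt{\mu(t)}$, or if its second and fourth slabs are both blocked.*

LEMMA 3. *(a) For all $A\ge C$ and each $\lambda>0$, eventually every separable family of blocked boxes with $\mu\in[\lambda,2\lambda)$ has mass at most $CA^{-1/(2d)}$.*

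*(b) An unblocked box $t$ with $\mu(t)\ge10\zeta$ has a "slow position" $s$ with the following properties. At least a fifth of $\mu(t)$ lies on each side of $x_j=s$. Suppose a box $L\subset t$ holds an observation and has $s$ in the closure of its side $j$. Let $w$ be the $\mu$-measure of the slab of $t$ over that side. If $w<\mu(t)/5$, then*
$$w\ge2\zeta,\qquad|\Delta(L)|\le5A\sqrt w.$$

PROOF. (a) We verify the hypothesis of Lemma 1(b) with $\beta=C/A$, by induction from $\lambda/5$ to $\lambda$. It is trivial if $\lambda\le5\zeta$ or $\mu(Q)<\lambda$.

Otherwise use a $\lambda/(2d)$-grid of $Q$. A blocked box lies in a grid box of measure at most $3\lambda$. That grid box contains either a box with $|\Delta|>A\sqrt\lambda$, or two separable blocked boxes at scale $\lambda/5$. By (4) and Lemma 1(a), these events have probabilities at most $C/A$ and $C\beta^2$. The union bound is therefore
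$$C_1(1/A+\beta^2)(\mu(Q)/\lambda)^{2d}.$$
The induction closes with $\beta=2C_1/A$ when $A\ge4C_1^2$.

(b) Choose unblocked slabs $t=S_0\supset\dots\supset S_n$, each the second or fourth slab of its predecessor. Stop when $\mu(S_n)<10\zeta$, and take $s$ in side $j$ of $S_n$.

Let $i<n$ be largest with $w<\mu(S_i)/5$. Then $L\subset S_i$. If $i=n-1$, then $|L|\le50\zeta+A\sqrt{50\zeta}<1$, a contradiction. Thus $w\ge\mu(S_{i+1})/5\ge2\zeta$, and $|\Delta(L)|\le A\sqrt{\mu(S_i)}\le5A\sqrt w$. □

DEFINITION 4. *Fix a direction, a starting end, integers $\rho,K,b$, and $A'>0$. A window is a box with $\mu=Kb$, divided from the starting end into $K$ slabs with $\mu=b$, called blocks. Let $\xi_i$ be the number of observations in block $i$. An index $i$ is regular if $i>K-3^\rho$, or if*
$$\Big|\sum_{h=i+m+1}^{i+2m}\xi_h-\sum_{h=i+2m+1}^{i+3m}\xi_h\Big|\le A'\sqrt{mb}\qquad\text{for }m=1,3,\dots,3^{\rho-1}.\tag{10}$$
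*The window is anomalous if more than $\varepsilon K$ indices are regular, or if it has a sub-box with $\mu\le b/K$ and $|\Delta|>\sqrt b$.*

LEMMA 4. *Given $\varepsilon$ and $A'$, there are $\rho$ and $K$ such that, for each $b\ge K$, eventually every separable family of anomalous windows has mass at most $\varepsilon$.*

PROOF. Consider the Poisson process in a box $Q$ with $\mu(Q)=yKb$, $y\ge1$. A $b/K$-grid has at most $(2K^2y)^{2d}$ boxes. By (4), outside an event of probability $C_q(2K^2y)^{2d}K^{-q/2}$, all boxes in $Q$ with $\mu\le2db/K$ have $|\Delta|\le\sqrt b$.

Outside this event, an anomalous window $W$ has more than $\varepsilon K$ regular indices. Mark off $K$ blocks in its grid box $W^+$. The first $i$ blocks of $W$ and of $W^+$ differ by adding or removing at most $2d+1$ boxes with $\mu\le2db/K$. So the same indices are regular for $W^+$, with the constant $A''=A'+4(2d+1)$.

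In a fixed grid box the block counts are independent Poisson variables. By the central limit theorem, for large $K$ each inequality (10), with $A''$, has probability at most $1-c$, where $c=c(A'')>0$. For a fixed $i$, the $\rho$ inequalities involve disjoint blocks. Choose $\rho$ with $(1-c)^\rho\le\varepsilon/4$.

Indices in one residue class modulo $3^\rho$ are regular independently of one another. By Hoeffding's inequality, the probability of more than $\varepsilon K$ regular indices is exponentially small in $K$.

Take $q>8d$. Then $Q$ contains an anomalous window with probability at most $\beta_Ky^{2d}$, where $\beta_K\to0$ uniformly in $b\ge K$. Apply Lemma 1(b). □

The next lemma shows that the greedy rule cannot remove much mass in thin end cuts.

LEMMA 5. *For each $\varepsilon>0$ there is $\Gamma\ge2$ such that, for every large integer $\lambda$, there is $\eta>0$ with the following property. Consider the nodes $L$ of $T_{\max}$ whose parent $t$, cut in direction $j$, satisfies*
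$$v(L)\le\lambda,\qquad v(t)>\Gamma\lambda,\qquad\ell_j(t)\lambda/v(t)\le\eta.$$
*Eventually these nodes have mass at most $\varepsilon$.*

PROOF. By symmetry it suffices to fix $j$ and bound by $C\varepsilon$ the mass of the union $E$ of those $L$ that are lower children in direction $j$. Constants are chosen in the order $H$, $A$, $A'=CA$, $(\rho,K)$, $\gamma\le1/2$, $\Gamma$, and then $\lambda\ge\max(K,k^2)$ and $\eta$.

*Step 1: runs and strips.* Call a node *big* if $v>\Gamma\lambda$. Divide the big nodes, from the top, into paths called *runs*. A run starting at $t_0$ continues to a child $t'$ as long as $t'$ is the only big child and $v(t')\ge(1-\gamma)v(t_0)$.

At most $2N/(\Gamma\lambda)$ runs end at a node with zero or two big children. Every other run ends at a node with one big child $t'$, and $v(t_0\setminus t')>\gamma\Gamma\lambda$. These sets are disjoint. Hence there are at most $3N/(\gamma\Gamma\lambda)$ runs.

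For a run from $t_0$ to $t_1$, let $U$ be the slab of $t_0$ below the lower $j$-face of $t_1$. All later runs inside $t_0$ lie in $t_1$, so the slabs $U$ form a separable family. The *margin* of $U$ is its part outside the cross-section of $t_1$. The margins have total $\nu$-measure at most $\gamma$.

The cuts that move the lower $j$-face during the run divide $U$ into *strips*. Each strip $S$ contains the node $L$ removed by its cut, and $v(S)\le2v(L)$.

*Step 2: windows.* Consider the $\lceil200/\varepsilon\rceil$ numbers $b=100H\lambda2^i$, $i=0,1,\dots$. Since
$$\sum_b b\,\#\{S:\mu(S)>b/100\}\le200\sum_S\mu(S)\le200N,$$
for one of them there are at most $\varepsilon N/b$ strips with $\mu(S)>b/100$. Fix this $b$. Call these strips *wide* and the others *narrow*. The ratio $b/\lambda$ is bounded in terms of $H$ and $\varepsilon$. Divide each $U$, from below, into windows and a remainder with $\mu<Kb$.

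We discard the following sets. Each eventually has mass at most $C\varepsilon$.

1. Nodes $L\subset E$ cut from the last node of a run, and the remainders. The former have $\nu$-measure at most $3/(\gamma\Gamma)$, and the latter have mass at most $3Kb/(\gamma\Gamma\lambda)$. Take $\Gamma$ large.
2. Strips with $v\le2\lambda$ and $\mu>H\lambda$. Their $\nu$-measure is at most $2/H$. Take $H$ large. What remains of $E$ lies in narrow strips.
3. Blocks that meet both a wide and a narrow strip. There are at most $2\varepsilon N/b$ of them.
4. Blocked blocks and anomalous windows. Use Lemmas 3 and 4.
5. Windows whose part in the margin has $\mu>b/K$. Take $\gamma$ so small that the margins have mass at most $\varepsilon/K^2$.
6. Windows with $v>Kb/\varepsilon$, and windows that meet $E$ and are not $\zeta$-flat in direction $j$. A window that meets $E$ and has $v\le Kb/\varepsilon$ has $\ell_j\le Kb\eta/(\varepsilon\lambda)$. Use (9) and take $\eta$ small.

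We claim that every remaining block that meets the remaining part of $E$ has a regular index. Its window is not anomalous, so such blocks have mass at most $\varepsilon$, and the lemma follows.

*Step 3: proof of the claim.* Let the block have index $i$ in the window $W$. Its slow position lies in a narrow strip $S$, which is therefore contained in the block. Let $L\subset S$ be the removed node and $t$ its parent.

Rescale coordinate $j$ so that $W$ has thickness $Kb$. Let $t_y$ be the part of $t$ within distance $y$ of its lower face, and write $L=t_{y_*}$. Lemma 3(b) and flatness give
$$\zeta\le\mu(S)/2\le y_*\le3\mu(S)/2\le0.015\,b,\qquad|\Delta(L)|\le5A\sqrt{2y_*}.$$

Write $D(y)$ for $D_t$ at distance $y$. By flatness there is a number $g$ such that, as long as $t_y\subset W$,
$$|D(y)-\Delta(t_y)-gy|\le\zeta.\tag{11}$$
Thus $|D(y_*)|\le9A\sqrt{y_*}+|g|y_*$.

The box $t_{b/6}$ lies in the block, so $L$ occupies at most half the side of $t$. Since $y_*$ is the greedy cut, (2) gives
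$$|D(y)|\le|D(y_*)|\sqrt{2y/y_*}+k\le\big(13A+|g|\sqrt{0.03\,b}\big)\sqrt y+k.\tag{12}$$
The block is unblocked, so $|\Delta(t_{b/6})|\le A\sqrt b$. Combine (11) and (12) at $y=b/6$. Since $\sqrt{0.005}<1/6$, we obtain $|g|\le CA/\sqrt b$. Hence $|D(y)|\le CA\sqrt y+k$.

Suppose $i\le K-3^\rho$. Let $y_1,y_2,y_3$ be the upper ends of blocks $i+m$, $i+2m$ and $i+3m$. Flatness gives $y_3\le5mb$ and $|y_1-2y_2+y_3|\le2\zeta$. By (11),
$$|\Delta(t_{y_1})-2\Delta(t_{y_2})+\Delta(t_{y_3})|\le CA\sqrt{mb}.$$
Passing from the cross-section of $t$ to that of $W$ adds at most $2d$ boxes to each of the two groups of blocks. These boxes lie in the margin, so each has $\mu\le b/K$ and $|\Delta|\le\sqrt b$. The two groups have equal $\mu$-measure. This proves (10) with $A'=CA$. □

We now interpolate the path of a point $x$ in the root. Pass from each node on the path to its child by moving the relevant face continuously. Let $\ell_j(x,\lambda)$ be the value of $\ell_j$ at the box of this family with $v=\lambda$. Use the root or the leaf if $\lambda$ is out of range, and put $\ell_j(x,\lambda)=1$ outside the root. This function is nondecreasing in $\lambda$.

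LEMMA 6. *For each $\varepsilon>0$ there are $A_1$ and $\tau\in(0,1/2]$ such that, for every large integer $\lambda$, there is $\eta>0$ with the following property. Eventually there is a family $\mathcal Q_\lambda$ of disjoint internal nodes of $T_{\max}$ satisfying*
$$Z_t\le A_1,\qquad\sqrt\lambda\le|t|\le\lambda^{3/2},\qquad\mu(t)\le2|t|,\qquad v(t)\ge\sqrt\lambda,\tag{13}$$
*such that every $x$ outside a set of mass $\varepsilon$ either lies in a member of $\mathcal Q_\lambda$ or satisfies, for some $j$,*
$$\ell_j(x,\lambda^2)\ge\eta,\qquad\ell_j(x,\sqrt\lambda)\le(1-\tau)\,\ell_j(x,\lambda^2).\tag{14}$$

PROOF. We may assume $\varepsilon\le1/(4d)$ and allow exceptional mass $C\varepsilon$. Take $\Gamma$ and $\eta$ from Lemma 5, with $\lambda\ge\Gamma$. We are free to decrease $\eta$.

The mass outside the root tends to zero. There are at most $N/\lambda$ leaves with $v>\Gamma\lambda$, each with fewer than $N_{\min}$ observations. By (3), their mass is eventually at most $\varepsilon$ if $\lambda$ is large. For every other $x$, let $t_0$ be the first node on its path with $v\le\Gamma\lambda$.

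Suppose $v(t_0)\le\lambda$. Outside the exceptional set of Lemma 5, the direction $j$ of the parent's cut satisfies $\ell_j(x,\lambda)>\eta$ and $\ell_j(x,\Gamma\lambda)=\Gamma\ell_j(x,\lambda)$. Then (14) holds. It remains to treat the disjoint nodes $t_0$ with $\lambda<v(t_0)\le\Gamma\lambda$.

*Cores.* Write $\mu_0=\mu(t_0)$. Discarding mass $\varepsilon$, assume $\lambda/H\le\mu_0\le H\Gamma\lambda$. At each of the $2d$ faces of $t_0$, take the adjacent slab with $\mu=\varepsilon\mu_0$, and call it a *layer*.

The measures of the nodes and their layers occupy a number of dyadic ranges that does not depend on $\lambda$. By Lemma 3(a), we can therefore choose $A$ independently of $\lambda$ so that, after discarding mass $C\varepsilon$, each layer is unblocked in the direction normal to its face and
$$|\Delta(L)|\le A\sqrt{\mu_0}\quad\text{for all boxes }L\subset t_0.\tag{15}$$

The *core* of $t_0$ is the open box bounded by the slow positions of its layers. The slab between a face and the corresponding slow position is a *rim*. Its measure is between $\varepsilon\mu_0/5$ and $\varepsilon\mu_0$.

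Choose $\tau$ so that $\nu$-measure at most $\tau$ implies mass at most $\varepsilon^2/5$. Discard three more sets:

- the points outside the cores;
- the nodes having a rim with $v<\tau v(t_0)$;
- the cores with $v<2\sqrt\lambda$, whose total $\nu$-measure is at most $2/\sqrt\lambda$.

For large $\lambda$, each has mass at most $C\varepsilon$.

Let $t$ be the last node containing a remaining core. Then $\mu(t)\ge\mu_0/2$. For large $\lambda$, (15) gives $|t|\ge\mu_0/3\ge N_{\min}$, and the last three conditions of (13) hold. The cut of $t$ passes through the core, say in direction $j$.

*Case $\ell_j(t_0)>\eta$.* Each child of $t$ misses a rim, so it has $\ell_j\le(1-\tau)\ell_j(t_0)$. For $x$ in the core, the interpolated box at level $\sqrt\lambda$ either lies in a child, or lies between $t$ and a child and has $\ell_j\le\ell_j(t)/2$. So (14) holds.

*Case $\ell_j(t_0)\le\eta$.* By (9), for small $\eta$ we may discard mass $\varepsilon$ and assume that $t_0$ is $\zeta$-flat in direction $j$. Let $L$ be the child with volume fraction $u\le1/2$. Let $w$ be the measure of the slab of $t_0$ over its side. The closure of that side contains a slow position.

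Apply Lemma 3(b) to the corresponding layer if $w<\varepsilon\mu_0/5$, and apply (15) otherwise. In both cases $w\ge2\zeta$ and $|\Delta(L)|\le5A\sqrt{w/\varepsilon}$. Flatness gives $w\le u\mu_0+\zeta$, hence $w\le2u\mu_0$. It also gives $|\mu(L)-u\mu(t)|\le2\zeta\le\sqrt w$. Therefore
$$\big||L|-u|t|\big|\le|\Delta(L)|+u|\Delta(t)|+\sqrt w\le10A\sqrt{u\mu_0/\varepsilon}.$$
Thus $Z_t\le A_1:=25A/\sqrt\varepsilon$, and we put $t$ in $\mathcal Q_\lambda$. □

Fix a coordinate $j$ and a bounded interval $I$. A point $x$ with $x_j\in I$ is *active* if the lower half of $I$ has conditional probability in $[1/4,3/4]$, given the other coordinates of $x$ and given that coordinate $j$ lies in $I$. A node *straddles* $I$ if it has observations on both sides of $I$. It is *$(I,c)$-rich* if it straddles $I$ and has at least $c|t|$ active observations in $I$.

LEMMA 7. *Given $c\in(0,1)$, $A_1$ and $\varepsilon$, there are $J$ and $n_1$ such that for every $\Lambda$ the following set eventually has mass at most $\varepsilon$. It consists of the points lying in $(I,c)$-rich internal nodes $t_1\supset\dots\supset t_J$ of $T_{\max}$ with*
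$$Z_{t_i}\le A_1,\qquad|t_i|\ge n_1,\qquad\mu(t_i)\le\Lambda,\qquad|t_{i+1}|\le c|t_i|/2.$$

PROOF. Hide coordinate $j$ of each observation for which it falls in $I$. Let $\mathcal G$ record all the other data, including which values are hidden. Given $\mathcal G$, the hidden values are independent. We may assume that the root straddles $I$, and then the root is $\mathcal G$-measurable.

Call an admissible cut *visible* unless it is in direction $j$ and one of its two neighboring values is hidden. Grow an auxiliary tree greedily using only visible cuts, and let $Z'_t$ be its split statistic. This tree, its statistics and the membership of its nodes are $\mathcal G$-measurable.

After an invisible cut, neither child straddles $I$. So all strict ancestors of $t_J$ are split visibly. They belong to the auxiliary tree and have $Z=Z'$.

Call an internal node of the auxiliary tree a *candidate* if it is $(I,c)$-rich and has $Z'\le A_1$, $|t|\ge n_1$ and $\mu\le\Lambda$. On the auxiliary path of $x$, let $s_1$ be the first candidate. Let $s_{i+1}$ be the first candidate with $|s_{i+1}|\le c|s_i|/2$.

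If $x$ is in the set of the lemma, induction gives $s_i\supset t_i$ for $i<J$. With $y$ the midpoint of $I$, (2) then yields
$$|D_{s_i}(j,y)|\le A_1\sqrt{|s_i|}+k\qquad(1\le i<J).\tag{16}$$
Let $E$ be the set of $x$ for which $s_1,\dots,s_{J-1}$ exist and satisfy (16).

Fix $x$. Condition on $\mathcal G$ and, if $i<J-1$, on the hidden values in $s_{i+1}$. Then $D_{s_i}(j,y)$ is a constant plus a sum of independent Bernoulli variables. At least $c|s_i|/2$ of them come from active observations, so the variance is at least $3c|s_i|/32$. By the Berry–Esseen theorem, for large $n_1$ the $i$th inequality has conditional probability at most $1-c'$, where $c'=c'(c,A_1)>0$.

Revealing the nodes from smallest to largest and integrating over $x$ gives $\mathbb E[P(E)\mid\mathcal G]\le(1-c')^{J-1}$. Choose $J$ to make this at most $\varepsilon/2$.

The possible nodes $s_1$ are disjoint. Given $\mathcal G$, the variables $P(E\cap s_1)\in[0,P(s_1)]$ are independent, and $\sum P(s_1)^2\le\Lambda/N$. Hoeffding's inequality gives $\Pr\{P(E)>\varepsilon\}\le e^{-\varepsilon^2N/(2\Lambda)}$, which is summable. □

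Let $T_\lambda$ be the subtree of $T_{\max}$ in which only nodes with $v>\lambda$ are split.

THEOREM 2. *Let $f$ be any density on $\mathbb R^d$, and let $k\ge1$. For all fixed $\lambda,h>0$, the leaves of $T_\lambda$ of diameter at most $h$ have mass tending to one almost surely. The same therefore holds for $T_{\max}$.*

PROOF. A box that meets a fixed compact set has small diameter if all its $\ell_j$ are small. So it suffices to show, for each $j$ and rational $h>0$, that the leaves of $T_\lambda$ with $\ell_j>h$ have vanishing mass. Suppose that their mass exceeds $30\varepsilon$ along a subsequence, with $\varepsilon>0$ rational.

Take $A_1$ and $\tau$ from Lemma 6. Divide a large interval of coordinate $j$ into $n$ equal intervals of length at most $h/16$. By Lebesgue's differentiation theorem on lines and Fubini's theorem, we can arrange that the points not active in any of these intervals have mass at most $\varepsilon$. Take $J$ and $n_1$ from Lemma 7, with $c=1/(2n)$ and exceptional mass $\varepsilon/n$.

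Put $\lambda_r=2^{4^r}$, so that $\sqrt{\lambda_{r+1}}=\lambda_r^2$. Under $x\sim P$, the array $(\ell_i(x,\lambda_r^2))_{i,r}$ takes values in the compact space of $[0,1]$-valued arrays that are nondecreasing in $r$. Pass to a further subsequence along which its law converges.

For each large $r$, condition (14) at $\lambda_r$ defines a closed set of arrays. A bounded nondecreasing sequence can increase to a positive value by a factor of at least $1/(1-\tau)$ only finitely often. So each array lies in finitely many of these sets, and their limiting probabilities tend to zero. By the portmanteau theorem, there is $r_0$ such that for each $r\ge r_0$, condition (14) at $\lambda_r$ has mass at most $2\varepsilon$ far along the subsequence. We may take $r_0$ as large as we like.

Remove from $\mathcal Q_{\lambda_r}$ the nodes in which more than a quarter of the observations are inactive. By (13) and the strong law, they eventually have mass at most $9\varepsilon$. The remaining nodes cover mass at least $1-12\varepsilon$. By Markov's inequality, every $x$ outside a set of mass $24\varepsilon$ is covered for at least $nJ$ of the $2nJ$ values $r_0\le r<r_0+2nJ$.

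Suppose that such an $x$ lies in a leaf of $T_\lambda$ with $\ell_j>h$. Each covering node $t$ has $v(t)>\lambda$, so it contains that leaf, and its side $j$ has length greater than $h$. By (2), each of the $n$ intervals holds at most
$$|t|/16+2\big(A_1\sqrt{|t|}+k\big)\le|t|/8$$
observations of $t$. At most two occupied intervals are not straddled. Thus at least $|t|/2$ active observations lie in straddled intervals, and $t$ is $(I,c)$-rich for some $I$.

Some $I$ serves for $J$ of the covering nodes. By (13), these nodes satisfy the conditions of Lemma 7 with a $\Lambda$ independent of $N$. So the leaves with $\ell_j>h$ have mass at most $25\varepsilon$ far along the subsequence, a contradiction. □

### 3.6 Asymptotic Properties: Consistency

LEMMA 8. *If $f\in L^2$ and $k\ge3$, then $\lim_{M\to\infty}\limsup_N\#T_M/N=0$ almost surely.*

PROOF. Fix $\varepsilon>0$ and a cube $\mathcal K$ of mass greater than $1-\varepsilon/2$. Let $g(x)$ be the infimum of $P(t)/V_t$ over boxes with $x\in t\subset\mathcal K$. Such a box has a fixed fraction of its volume in any given small cube around $x$. By (F1), $g>0$ almost everywhere on $\mathcal K\cap\{f>0\}$. Choose $H$ so that $F=\{x\in\mathcal K:g(x)\ge1/H\}$ has mass at least $1-\varepsilon$.

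Apply Lemma 5 with exceptional mass $\varepsilon/H$ and with $\lambda\ge1/\varepsilon$. Let $M\ge\max(\Gamma\lambda,\lambda/\eta)$. At most $\varepsilon N$ leaves of $T_M$ have $v>\lambda$. Eventually at most $2\varepsilon N$ leaves hold an observation outside $F$.

The other leaves $L$ have mass at most $\varepsilon/H$, by Lemma 5. Each has $V_{L\cap\mathcal K}\le HP(L)$, so $\sum V_{L\cap\mathcal K}\le\varepsilon$. By (8) and the Cauchy–Schwarz inequality, their number is at most
$$N\sum P_N(L\cap\mathcal K)\le N\sqrt{\mathcal E\varepsilon}.\qquad\square$$

THEOREM 3. *Let $f\in L^2(\mathbb R^d)$ be any density, and let $k\ge3$. The following hold almost surely.*

*(a) $\lim_{a\to\infty}\limsup_N\|\hat f_{T^a}-f\|_2=0$.*

*(b) The validated estimate $\hat f_{T^*}$ satisfies (1).*

*(c) $\|\hat f_{T^*}-f\|_p\to0$ for every $p\in[1,k)$ such that $f\in L^p$.*

PROOF. (a) The function $f_T$ is the orthogonal projection of $f$ onto the span of the leaf indicators. Fix $M$. Let $E$ be the complement of the union of the leaves of $T_M$ with diameter at most $h$. For continuous compactly supported $\varphi$,
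$$\|f-f_{T_M}\|_2\le\|f\mathbb I_E\|_2+\|f-\varphi\|_2+\|(\varphi-\varphi_{T_M})\mathbb I_{E^c}\|_2.$$
The first term tends to zero by Theorem 2, since $f^2dx$ is finite and absolutely continuous with respect to $P$. The last term is uniformly small for small $h$. Hence $f_{T_M}\to f$ in $L^2$. With Lemma 8 and Theorem 1(b), this gives
$$\lim_{M\to\infty}\limsup_N\|\hat f_{T_M}-f\|_2=0.$$

By the definition of pruning, $\|\hat f_{T^a}\|_2^2\ge\|\hat f_{T_M}\|_2^2-a\#T_M/N$. Let $N\to\infty$ and then $M\to\infty$. For every fixed $a$ we obtain
$$\liminf_N\|\hat f_{T^a}\|_2\ge\|f\|_2.$$

Comparison with the root and (8) give $\#T^a\le1+\mathcal EN/a$. By Theorem 1(b), the quantity $e(a)=\limsup_N\|\hat f_{T^a}-f_{T^a}\|_2$ tends to zero as $a\to\infty$. Finally,
$$\limsup_N\|f-f_{T^a}\|_2^2=\|f\|_2^2-\liminf_N\|f_{T^a}\|_2^2\le2\|f\|_2\,e(a).$$

(b) The validation score of $g=\hat f_{T^a}$ equals
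$$\|g-f\|_2^2-\|f\|_2^2-2\int g\,d(P'-P).$$
By (a), it suffices to show that the last integral tends to zero uniformly in $a$. For the bounded part $g\mathbb I\{g\le B\}$, condition on the training sample and use Hoeffding's inequality, a union bound over at most $N$ trees, and the Borel–Cantelli lemma.

For the rest, let $g'$ be the histogram of the validation sample on $T^a$. Leaves with at least three validation points contribute a bounded amount to $\|g'\|_2^2$, by (8) for that sample. On the other leaves, $g'\le g/c_0$. So $\|g'\|_2$ is eventually bounded uniformly in $a$. Now
$$\int g\mathbb I\{g>B\}\,d(P'+P)\le(\|g'\|_2+\|f\|_2)\,\|g\mathbb I\{g>B\}\|_2.$$
By Theorem 1(a), this vanishes uniformly as $N\to\infty$ and then $B\to\infty$.

(c) The estimates are probability densities, so (b) and Scheffé's lemma give convergence in $L^1$. For $1<p<k$, apply (7) to $\hat f_{T^*}$ and $f$, and use Theorem 1(a). □

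## 4. EXAMPLES

**Example 1.** (The condition $k>p$ in Theorem 1 is sharp.) Let $f$ be uniform on $[0,1]^d$, and let $2\le k\le p$. Tile the middle half of the cube by slabs of width $w=N^{-k/(k-1)}$. The number of slabs with exactly $k$ observations has mean tending to $1/(2\,k!)$ and bounded second moment. So such a slab exists with probability bounded away from zero.

This slab and the two remaining pieces of the cube form a tree with three leaves. On the slab,
$$\int\hat f_T^p=k^pN^{(p-k)/(k-1)}\ge1,\qquad\int f_T^p=w\to0.$$
Theorem 1(b) therefore fails, even in probability. For $k=1$, the slab can be made arbitrarily thin.

**Example 2.** (Shrinking leaves do not imply (1).) Let $f$ be uniform on $[0,1]$, and use the unpruned tree $T_{\max}$. Its leaves shrink and hold fewer than $N_{\min}$ observations each.

The sample spacings longer than $4N_{\min}/N$ have total length tending in probability to $(1+4N_{\min})e^{-4N_{\min}}>0$. Each half of such a spacing lies in one leaf, so $\hat f_{T_{\max}}\le1/2$ there. The integrated squared error stays bounded away from zero. Some control of the tree size, such as pruning, is thus needed in Theorem 1 of [1].

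## 5. DISCUSSION AND CONCLUSIONS

The diameter condition assumed by Ram and Gray is a consequence of their splitting rule, for every density. With three observations per leaf and validated pruning, their estimator is strongly consistent for all square-integrable densities on $\mathbb R^d$. This includes unbounded densities, heavy tails, and densities whose structure is invisible to any single split.

Several questions remain. Example 1 concerns arbitrary trees, so it does not decide whether Theorem 3 extends to greedy trees with one or two observations per leaf. We have not analyzed leave-one-out selection, which requires comparing trees grown on different samples. Our results are for continuous features in fixed dimension and give no rates. Quantitative versions of Lemmas 5–7 would be a first step toward rates under smoothness assumptions alone.
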